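\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gmres}{\textsc{gmres}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\title{On convergence factors for time-parallel optimal control\\ of non-self-adjoint equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ParaDiag methods solve tracking-type optimal-control problems with preconditioners that are inverted in parallel over time. For a self-adjoint, positive definite spatial matrix $K$, Bouillon, Samaey, and Meerbergen proved that the skew-circulant preconditioner gives a \gmres{} convergence factor of $1/2$, up to an eigenvector condition number. We treat all matrices with $K+K^*\succeq0$. We use implicit Euler, exact spatial solves, and right-preconditioned \gmres{} started from one application of the preconditioner; no condition number enters our bounds. For sectorial $K$, we obtain an explicit factor that depends only on the sector angle and equals $1/2$ at angle zero. Without a sector condition, we determine the exact worst-case factor in the limit of small time steps. It tends to one on short time horizons. We then pad the time interval inside the preconditioner. On long horizons, this gives any factor above $3-2\sqrt2\approx0.172$ at a vanishing relative cost, whereas no uniform factor below $\sqrt2-1\approx0.414$ is possible without padding. Switching to a decoupled preconditioner on short horizons, we obtain the factor $1/3$, with an absolute constant, for all such $K$, all horizons, all regularization parameters, and all grids with $n\ge10$ interior time points. Each iteration then needs one parallel round of at most $5n$ spatial solves.
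\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the space-discretized tracking problem
\begin{equation}\label{eq:problem}
\min_{y,u}\ \frac12\int_0^T\|y-y_{\mathrm d}\|^2\,dt+\frac\gamma2\int_0^T\|u\|^2\,dt
\quad\text{subject to}\quad y'=-Ky+u,\quad y(0)=y_{\mathrm{init}},
\end{equation}
with $K\in\C^{M\times M}$ and $\gamma>0$. In terms of the scaled adjoint $\lambda=-\sqrt\gamma\,u$, its solution satisfies
\begin{equation}\label{eq:bvp}
y'+Ky+\frac{\lambda}{\sqrt\gamma}=0,\qquad
-\lambda'+K^*\lambda-\frac{y-y_{\mathrm d}}{\sqrt\gamma}=0,\qquad
y(0)=y_{\mathrm{init}},\quad\lambda(T)=0.
\end{equation}
Norms are Euclidean and $\ip uv=v^*u$. We call $K$ \emph{accretive} if $K+K^*\succeq0$. For $0\le\omega<\pi/2$, we call it \emph{$\omega$-sectorial} if it is accretive and $|\Im\ip{Kv}v|\le\tan\omega\,\Re\ip{Kv}v$ for all $v$. Diffusion corresponds to $\omega=0$. Advection-diffusion typically gives $\omega>0$, while pure advection can be accretive without being sectorial.

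Wu and Zhou \cite{WZ} precondition the discretization of \eqref{eq:bvp} by its time-periodic counterpart, which a Fourier transform splits into independent spatial systems. Bouillon, Samaey, and Meerbergen \cite{BSM} introduced an antiperiodic, or \emph{skew-circulant}, variant. For self-adjoint, positive definite $K$, they computed the preconditioned eigenvalues, enclosed them in a semi-disk, and deduced a \gmres{} convergence factor of $1/2$. Their experiments suggest similar behavior when $K\ne K^*$, but their proof diagonalizes $K$ and $K^*$ simultaneously and does not cover that case. Later analyses of related preconditioners, for other time discretizations \cite{FH} and for flow problems \cite{HP}, bound the number of outlying eigenvalues or singular values without locating them.

A second line of work approximates the optimality system by forward and backward evolution operators. The matching Schur complement of Pearson and Wathen \cite{PW} gives eigenvalues in $[1/2,1]$ for accretive operators, and hence the factor $3-2\sqrt2$ per iteration. Each iteration requires a forward and a backward solve, one after the other; see \cite{LW,WWZ} for time-parallel versions. The rotated block-diagonal preconditioners of \cite{HFL,FH2} perform the two solves at once, and their idealized form has eigenvalues in $1+\iu[-1,1]$. Call a batch of independent spatial solves a \emph{round}. Both idealized methods then give the factor $\sqrt2-1$ per round. This is the smallest parameter-independent factor that we know of in the literature.

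Section~\ref{sec:skew} extends the convergence theorem of \cite{BSM} to sectorial matrices (Theorem~\ref{thm:sectorial}) and to all accretive matrices (Theorem~\ref{thm:accretive}), and proves corresponding lower bounds (Theorem~\ref{thm:lower}). Section~\ref{sec:pad} analyzes a padded preconditioner (Theorem~\ref{thm:pad}). It leads to the factor $1/3$ per round for all accretive $K$, all $T$ and $\gamma$, and at least ten interior time points (Theorem~\ref{thm:third}). Section~\ref{sec:scale} derives the consequences for parallel scaling, and section~\ref{sec:concl} concludes. All results assume implicit Euler, exact arithmetic and spatial solves, and \gmres{} as specified in section~\ref{sec:reduction}. The longer proofs are in the appendices.

We finally point out the recent paper of Garai \cite{Ga}. For the continuous heat equation, it introduces the end-point map that we use below, shows that it is a contraction, and uses it to analyze a stationary iteration. Theorem~\ref{thm:S}(a) is a discrete version of that observation. Contractivity alone gives no convergence factor for the preconditioners studied here. Our results rest on the two further inequalities in Theorem~\ref{thm:S}(b) and (c).

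\section{Skew-circulant ParaDiag for non-self-adjoint problems}\label{sec:skew}
After recalling the method in section~\ref{sec:existing}, we reduce it to a problem of size $2M$ in section~\ref{sec:reduction}. Section~\ref{sec:regions} contains the convergence bounds, and section~\ref{sec:interp} examines how sharp they are.

\subsection{Existing method}\label{sec:existing}
Take $L$ implicit-Euler steps of length $\tau=T/L$, and set $n=L-1\ge2$ and $g=\tau/\sqrt\gamma$. Let $B\in\mathbb R^{n\times n}$ have ones on its diagonal and $-1$ on its subdiagonal. The unknowns $x=(y_1,\dots,y_n,\lambda_1,\dots,\lambda_n)$ solve $Ax=b$, and the preconditioners are $P(\alpha)$, where
\begin{equation}\label{eq:A}
A=\begin{bmatrix}X_0&gI\\-gI&X_0^*\end{bmatrix},\qquad
P(\alpha)=\begin{bmatrix}X_\alpha&gI\\-gI&X_\alpha^*\end{bmatrix},\qquad
X_\alpha=(B-\alpha e_1e_n^\top)\otimes I+\tau I\otimes K.
\end{equation}
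The choice $\alpha=1$ is that of \cite{WZ} and $\alpha=-1$ is that of \cite{BSM}. In both cases, applying $P(\alpha)^{-1}$ takes one round of $n$ solves of size $2M$. We write $\Omega=\bigl[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\bigr]$, with blocks of any size. Both $\Omega^*A$ and $\Omega^*P(\alpha)$ equal $gI$ plus a skew-Hermitian matrix, so $A$ and $P(\alpha)$ are invertible.

For $K=K^*\succ0$ and $L>4$, it is shown in \cite[section 2]{BSM} that the eigenvalues $\theta$ of $P(-1)^{-1}A$ lie in the semi-disk
\[
\mathcal D_0=\{\theta:\ \Re\theta\ge\tfrac12,\ |\theta-\tfrac12|\le\tfrac12\}.
\]
The relative residual after $k$ iterations is therefore at most $\operatorname{cond}(U)\,C_\rho\,\rho^k$ for every $\rho>1/2$. Here $U$ is the eigenvector matrix of $P(-1)^{-1}A$, whose condition number is not estimated there.

\subsection{Reduction to the end points}\label{sec:reduction}
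Define two isometries and the \emph{end-point map} $S\in\C^{2M\times2M}$ by
\[
E=\diag(e_1\otimes I,\ e_n\otimes I),\qquad F=\diag(e_n\otimes I,\ e_1\otimes I),\qquad S=F^*A^{-1}E.
\]
We add a subscript, as in $S_n$, when the number of time points matters. With $D=I+\tau K$ and $f=(y_0,\lambda_{n+1})$, the system $Ax=Ef$ reads
\begin{equation}\label{eq:rec}
y_{l-1}=Dy_l+g\lambda_l,\qquad\lambda_{l+1}=D^*\lambda_l-gy_l\qquad(1\le l\le n),
\end{equation}
and $Sf=(y_n,\lambda_1)$. For real $\alpha$, we have $P(\alpha)=A-\alpha EF^*$.

We precondition from the right. The true residuals $r_k=b-Ax_k$ of \gmres{} then satisfy $\|r_k\|=\min_{q\in\mathbb P_k}\|q(AP^{-1})r_0\|$, where $\mathbb P_k$ is the set of polynomials of degree at most $k$ with $q(0)=1$. The following low-rank reduction is standard; see \cite{GP} for its use in initial-value problems.

\begin{lemma}\label{lem:red}
Let $P=A-E\Theta F^*$ be invertible, with $\Theta\in\C^{2M\times2M}$. Then $Z=(I-\Theta S)^{-1}$ exists, and each eigenvalue of $P^{-1}A$ is $1$ or an eigenvalue of $Z$. If $r_0=Ef$, then
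\[
\|r_k\|=\min_{q\in\mathbb P_k}\|q(Z)f\|.
\]
The initial guess $x_0=P^{-1}b$ gives $r_0=Ef$ with $f=-Z\Theta F^*A^{-1}b$.
\end{lemma}
\begin{proof}
We have $PA^{-1}E=E(I-\Theta S)$, and the left side is injective. Hence $Z$ exists and $AP^{-1}E=EZ$. Also $AP^{-1}-I=AP^{-1}(A-P)A^{-1}=EZ\Theta F^*A^{-1}$. All claims follow from these two identities and $E^*E=I$.
\end{proof}

\emph{From now on, \gmres{} means the right-preconditioned method started from $x_0=P^{-1}b$.} This start hides no dependence on the mesh: $F^*A^{-1}b$ consists of two end values of the exact solution, and our proofs bound $Z$ and $\Theta$. Define
\begin{equation}\label{eq:beta}
\kappa=\arsinh g,\qquad\beta_n=\arctan\frac1{\sinh((n-1)\kappa)}\in(0,\pi/2).
\end{equation}
For fixed $T$ and $\gamma$, we have $(n-1)\kappa\to T/\sqrt\gamma$ as $\tau\to0$.

\begin{theorem}\label{thm:S}
Let $K$ be accretive, $n\ge2$, and $g>0$.
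\begin{itemize}
\item[(a)] It holds that $\|S\|\le1$.
\item[(b)] The matrix $\Omega S$ is $\beta_n$-sectorial. Moreover, $\|A^{-1}E\|=\|F^*A^{-1}\|\le g^{-1/2}$.
\item[(c)] If $K$ is $\omega$-sectorial, then $\Re\ip{Sf}f\ge-\frac12\tan\omega\,(\|f\|^2-\|Sf\|^2)$ for all $f$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:S}.
\end{proof}

\subsection{Eigenvalue regions and convergence factors}\label{sec:regions}
By a \emph{region} we mean a compact, connected subset of $\C$ with more than one point and with connected complement. Let $G_{\mathcal E}$ be the Green function of the complement of a region $\mathcal E$, with pole at infinity \cite{Ra}. If $0\notin\mathcal E$, the \emph{convergence factor} of $\mathcal E$ is $\rho(\mathcal E)=\exp(-G_{\mathcal E}(0))$. Beckermann \cite{Be} proved that, if such an $\mathcal E$ is convex and contains the numerical range of a matrix $Z$, then
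\begin{equation}\label{eq:beck}
\min_{q\in\mathbb P_k}\|q(Z)\|\le3\rho(\mathcal E)^k.
\end{equation}

For sectorial $K$, the semi-disk widens to a circular segment on the same chord,
\[
\mathcal D_\omega=\Bigl\{\theta:\ \Re\theta\ge\frac12,\ \Bigl|\theta-\frac{1+\tan\omega}2\Bigr|\le\frac1{2\cos\omega}\Bigr\}.
\]

\begin{theorem}\label{thm:sectorial}
Let $K$ be $\omega$-sectorial. For all $n\ge2$ and $T,\gamma>0$, the eigenvalues of $P(-1)^{-1}A$ lie in $\mathcal D_\omega$, and \gmres{} with $P(-1)$ satisfies
\[
\|r_k\|\le3\rho_\omega^k\,\|r_0\|,\qquad\rho_\omega=\Bigl(1+2\cos\frac{\pi^2}{3\pi-2\omega}\Bigr)^{-1}<1.
\]
In particular, $\|r_k\|\le3\cdot2^{-k}\|r_0\|$ if $K=K^*\succeq0$.
\end{theorem}
\begin{proof}
Here $Z=(I+S)^{-1}$. For a unit vector $w$, put $f=Zw$ and $\theta=\ip fw$. Since $Sf=w-f$,
\[
\|f\|^2-\|Sf\|^2=2\Re\theta-1,\qquad\Re\ip{Sf}f=\Re\theta-\|f\|^2\le\Re\theta-|\theta|^2.
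\]
Theorem~\ref{thm:S}(a) and (c) give $\Re\theta\ge\frac12$ and $|\theta|^2-\Re\theta\le(\Re\theta-\frac12)\tan\omega$. These two inequalities define $\mathcal D_\omega$, which therefore contains the numerical range of $Z$. It also contains $1$. Now apply Lemma~\ref{lem:red}, \eqref{eq:beck}, and Lemma~\ref{lem:factors}(a).
\end{proof}

Without a sector condition, convergence comes from the coupling between state and adjoint. We need a circular sector and a pair of opposite sectors,
\[
\Sigma(\phi)=\{te^{\iu\psi}:\ 0\le t\le1,\ |\psi|\le\phi\},\qquad
\mathcal B(\beta)=\{z:\ |z|\le1,\ |\Re z|\le|z|\sin\beta\}.
\]
Note that $z\in\mathcal B(\beta)$ if and only if $-z^2\in\Sigma(2\beta)$. For a region $\mathcal C$ with $-1\notin\mathcal C$, write $\mathcal C^\sharp=\{1/(1+z):z\in\mathcal C\}$. The conformal invariance and symmetry of Green functions give
\begin{equation}\label{eq:sharp}
\rho(\mathcal C^\sharp)=\exp(-G_{\mathcal C}(-1)).
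\end{equation}
For $0<\phi<\pi$, we set $\chi(\phi)=\rho(\Sigma(\phi)^\sharp)$. Lemma~\ref{lem:factors}(b) gives a formula for this increasing function and shows that
\begin{equation}\label{eq:chi}
\chi(0^+)=3-2\sqrt2,\qquad\chi(\pi/4)<\tfrac13,\qquad\chi(\pi/2)=\tfrac12,\qquad\chi(\pi^-)=1.
\end{equation}

\begin{theorem}\label{thm:accretive}
Let $K$ be accretive, $n\ge2$, $\alpha=\pm1$, and $\beta_n\le\beta<\pi/2$. The eigenvalues of $P(\alpha)^{-1}A$ lie in $\mathcal B(\beta)^\sharp$. For every $\rho>\sqrt{\chi(2\beta)}$, \gmres{} with $P(\alpha)$ satisfies $\|r_k\|\le C\rho^k\|r_0\|$, where $C$ depends only on $\beta$ and $\rho$.
\end{theorem}
\begin{proof}
We have $Z=(I+V)^{-1}$ with $V=-\alpha S$. Since $\Omega^2=-I$, the matrix $W=-V^2$ equals $(S\Omega)(\Omega S)$. Both factors are $\beta$-sectorial contractions, by Theorem~\ref{thm:S} and because $S\Omega=\Omega^*(\Omega S)\Omega$. Lemma~\ref{lem:product} and
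\[
(z-V)^{-1}=(z+V)(z^2+W)^{-1}
\]
bound the resolvent of $V$ on each compact set disjoint from $\mathcal B(\beta)$, in terms of that set and $\beta$ only. Finally, $G_{\mathcal B(\beta)}(z)=\frac12G_{\Sigma(2\beta)}(-z^2)$, so $\rho(\mathcal B(\beta)^\sharp)=\sqrt{\chi(2\beta)}$ by \eqref{eq:sharp}. Lemmas~\ref{lem:red} and~\ref{lem:cauchy} finish the proof.
\end{proof}

\subsection{Interpreting the results}\label{sec:interp}
The advection-diffusion test in \cite{BSM} discretizes $-d\Delta+\partial_{x_1}+\partial_{x_2}$ by central differences of width $h$ on the periodic unit square. The matrix $K$ is normal, and each eigenvalue is a sum of two numbers of the form $4dh^{-2}\sin^2(\pi jh)+\iu h^{-1}\sin(2\pi jh)$. As $h\cot(\pi h)\le1/\pi$, Theorem~\ref{thm:sectorial} applies with $\tan\omega=1/(2\pi d)$. This proves a bound for that test which is uniform in $h$, $\tau$, $T$, and $\gamma$.

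The next result shows that the dependence on $\omega$ or $\beta$ cannot be removed. For a class of matrices $K$ of arbitrary size, let $R_k$ be the supremum of $\|r_k\|/\|r_0\|$ for \gmres{} with $P(-1)$, taken over the class and over all $b$ with $r_0\ne0$. The classes below are invariant under positive scaling, so $R_k$ depends only on $k$, $n$, and $g$.

\begin{theorem}\label{thm:lower}
The following statements hold for each $k\ge0$.
\begin{itemize}
\item[(a)] Fix $T$ and $\gamma$, and let $\beta=\arctan(1/\sinh(T/\sqrt\gamma))$. For accretive matrices,
\[
\liminf_{L\to\infty}R_k\ge\chi(2\beta)^{k/2}.
\]
\item[(b)] For $\omega$-sectorial matrices with $\omega>0$, we have $\sup_{n,g}R_k\ge\exp(-k\pi\cot\omega)$.
\item[(c)] For self-adjoint, positive definite matrices, we have $\sup_{n,g}R_k\ge(\sqrt2-1)^k$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

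We draw three conclusions.
\begin{itemize}
\item Since $\beta_n\to\beta$ in (a), $\sqrt{\chi(2\beta)}$ is the exact worst-case factor for accretive matrices in the limit of small time steps. It tends to one as $T/\sqrt\gamma\to0$. The robustness of $\alpha=-1$ on short horizons thus does not extend to all accretive matrices.
\item As $\omega\to\pi/2$, we have $-\log\rho_\omega\sim\cot\omega$. By (b), the exponent in Theorem~\ref{thm:sectorial} is asymptotically optimal up to a factor $\pi$.
\item By (c), a uniform factor below $\sqrt2-1$ requires a different method, even when $K=K^*$.
\end{itemize}

\section{ParaDiag on a padded time interval}\label{sec:pad}
We now modify the preconditioner to get past these lower bounds. It is defined in section~\ref{sec:new} and analyzed in sections~\ref{sec:padanal} and~\ref{sec:padinterp}.

\subsection{A padded preconditioner}\label{sec:new}
Append $p\ge2$ time points, solve the periodic problem on all $N=n+p$ points, and discard the added part of the solution. Taking a block of the inverse of a larger circulant is a known way to precondition Toeplitz matrices; see Hanke and Nagy \cite{HN}. Our contribution is its analysis for \eqref{eq:A}, uniformly in $K$.

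\begin{algorithm}[Computing $P_{\mathrm{pad}}^{-1}(v,w)$]\label{alg:pad}\leavevmode
\begin{enumerate}
\item Extend each of $v$ and $w$ by $p$ zero blocks. Multiply both by $\mathbb F\otimes I$, where $\mathbb F=(e^{2\pi\iu jl/N}/\sqrt N)_{j,l=0}^{N-1}$, to obtain $\widehat v$ and $\widehat w$.
\item For $j=0,\dots,N-1$, solve in parallel
\[
\begin{bmatrix}D-e^{2\pi\iu j/N}I&gI\\-gI&D^*-e^{-2\pi\iu j/N}I\end{bmatrix}
\begin{bmatrix}\widehat y_j\\\widehat\lambda_j\end{bmatrix}=
\begin{bmatrix}\widehat v_j\\\widehat w_j\end{bmatrix}.
\]
\item Multiply $\widehat y$ and $\widehat\lambda$ by $\mathbb F^*\otimes I$ and keep the first $n$ blocks of each.
\end{enumerate}
\end{algorithm}

If the unknowns of the first $n$ time points are listed first, the periodic matrix on $N$ points becomes
\[
\begin{bmatrix}A_n&-E_nF_p^*\\-E_pF_n^*&A_p\end{bmatrix}.
\]
Both this matrix and $A_p$ are invertible. Algorithm~\ref{alg:pad} therefore applies the inverse of the Schur complement
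\begin{equation}\label{eq:Ppad}
P_{\mathrm{pad}}=A_n-E_nS_pF_n^*.
\end{equation}

\subsection{Eigenvalue regions and convergence factors}\label{sec:padanal}

\begin{theorem}\label{thm:pad}
Let $K$ be accretive, $n,p\ge2$, $\beta_n\le\beta<\pi/2$, and $\beta_p\le\beta'<\pi/2$. The eigenvalues of $P_{\mathrm{pad}}^{-1}A$ lie in $\Sigma(\beta+\beta')^\sharp$. For every $\rho>\chi(\beta+\beta')$, \gmres{} with $P_{\mathrm{pad}}$ satisfies $\|r_k\|\le C\rho^k\|r_0\|$, where $C$ depends only on $\beta$, $\beta'$, and $\rho$.
\end{theorem}
\begin{proof}
By \eqref{eq:Ppad}, Lemma~\ref{lem:red} applies with $Z=(I+V)^{-1}$ and $V=-S_pS_n=(S_p\Omega)(\Omega S_n)$. By Theorem~\ref{thm:S}, the two factors are contractions that are $\beta'$- and $\beta$-sectorial, respectively. Apply Lemmas~\ref{lem:product} and~\ref{lem:cauchy}.
\end{proof}

\begin{corollary}\label{cor:pad}
Let $K$ be accretive and $n,p\ge2$.
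\begin{itemize}
\item[(a)] If $\sinh((n-1)\kappa)\sinh((p-1)\kappa)\ge1$, the eigenvalues of $P_{\mathrm{pad}}^{-1}A$ lie in the semi-disk $\mathcal D_0$.
\item[(b)] For every $\rho>3-2\sqrt2$, there are $a_\rho$ and $C_\rho$, depending only on $\rho$, such that $\|r_k\|\le C_\rho\rho^k\|r_0\|$ whenever $\min(n,p)\ge1+a_\rho/\kappa$.
\end{itemize}
\end{corollary}
\begin{proof}
The condition in (a) says that $\beta_n+\beta_p\le\pi/2$, and $\Sigma(\pi/2)^\sharp=\mathcal D_0$. For (b), use \eqref{eq:chi} to choose $\beta=\beta'$ with $\chi(2\beta)<\rho$, and take $a_\rho=\arsinh(\cot\beta)$.
\end{proof}

When $T\ll\sqrt\gamma$, the required padding is much longer than the interval itself. In that regime, however, state and adjoint are weakly coupled and we can drop the coupling. The preconditioner $\diag(X_\alpha,X_\alpha^*)$ is inverted by scaled Fourier transforms and one round of $2n$ solves of size $M$. We take $\alpha$ proportional to $n^{-1/2}$, as in \cite{LN,WWZ}.

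\begin{theorem}\label{thm:third}
There are absolute constants $C,\eta>0$ with the following property. Let $K$ be accretive, $n\ge10$, and $T,\gamma>0$.
\begin{itemize}
\item If $gn\ge1.1$, let $P=P_{\mathrm{pad}}$ with $p=1+\lceil4/\kappa\rceil$.
\item If $gn<1.1$, let $P=\diag(X_\alpha,X_\alpha^*)$ with $\alpha=\eta/\sqrt n$.
\end{itemize}
Then $P^{-1}$ is applied in one round of at most $5n$ solves of size at most $2M$, and \gmres{} satisfies
\[
\|r_k\|\le C\,3^{-k}\|r_0\|.
\]
\end{theorem}
\begin{proof}
Suppose $gn\ge1.1$. From $\arsinh t\ge t-t^3/6$ at $t=1.1/n\le0.11$, we get $\kappa\ge1.097/n$. Hence $p\le2+3.65n\le4n$. Moreover,
\[
\sinh((n-1)\kappa)\ge\sinh0.987>1.14,\qquad\sinh((p-1)\kappa)\ge\sinh4>27.
\]
We may thus take $\cot\beta=1.14$ and $\cot\beta'=27$, so that $\tan(\beta+\beta')=28.14/29.78<1$. By \eqref{eq:chi}, Theorem~\ref{thm:pad} applies with $\rho=1/3$.

Suppose $gn<1.1$. The matrix $X_0^{-1}$ is block lower triangular, and its nonzero blocks are powers of the contraction $D^{-1}$. Its norm is thus at most that of the lower triangular matrix of ones, which is $1/(2\sin\frac\pi{4n+2})$. For $n\ge10$, concavity gives $\sin\frac\pi{4n+2}\ge\frac{10}n\sin\frac\pi{42}$. It follows that $g\|X_0^{-1}\|<0.74$. With $P_0=\diag(X_0,X_0^*)$, the matrix
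\[
AP_0^{-1}=I+g\begin{bmatrix}0&X_0^{-*}\\-X_0^{-1}&0\end{bmatrix}
\]
has norm at most $5/4$ and numerical range in the segment $1+\iu[-0.74,0.74]$. The convergence factor of this segment is $0.74/(1+\sqrt{1+0.74^2})<1/3$. The filled confocal ellipse with factor $1/3$ therefore contains a $\delta$-neighborhood of the segment, for an absolute $\delta>0$.

Now $P=(I-\alpha EF^*P_0^{-1})P_0$ and $\|F^*P_0^{-1}\|\le\sqrt n$. For $\eta<1$, the matrix $P$ is thus invertible and $\|AP^{-1}-AP_0^{-1}\|\le\frac54\eta/(1-\eta)$. Choose $\eta$ so that this is at most $\delta$, and apply \eqref{eq:beck} to $AP^{-1}$.
\end{proof}

\subsection{Interpreting the results}\label{sec:padinterp}
Table~\ref{tab} evaluates our formulas in the limit $\tau\to0$, for a pad of duration $4\sqrt\gamma$. Padding lowers the factor per round in every column. When $p=n$, Theorem~\ref{thm:pad} gives exactly the square of the factor in Theorem~\ref{thm:accretive}, for twice as many solves. For this pad, the bounds therefore also favor padding in total work once $T>4\sqrt\gamma$.

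\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
$T/\sqrt\gamma$&$1$&$2$&$4$&$\to\infty$\\\hline
Worst-case factor for $P(-1)$&0.68&0.53&0.44&0.41\\
Upper bound on the factor for $P_{\mathrm{pad}}$&0.32&0.24&0.19&0.18\\
Ratio $(n+p)/n$ of solves per round&5&3&2&1
\end{tabular}
\caption{Convergence factors over all accretive $K$ as $\tau\to0$, rounded to two digits.}\label{tab}
\end{table}

A comparison with \cite{PW,HFL} must also account for the size of the spatial systems. For $K=K^*$, each system in Algorithm~\ref{alg:pad} splits into two shifted systems of size $M$, as in \cite{WZ}. Otherwise it remains coupled, as in \cite{BSM}, whereas those methods only solve systems of size $M$. Our improvement over them concerns the number of rounds, and we make no claim about run times.

\section{Parallel-scaling analysis}\label{sec:scale}
In \cite{BSM}, bounded iteration counts under weak scaling are inferred from limits of the eigenvalues, for self-adjoint $K$. Our residual bounds prove them for all accretive $K$ in both regimes considered there, at any fixed relative tolerance. The matrix $K$ may change with $L$.

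\subsection{Increasing the time horizon}
For fixed $\tau$ and $\gamma$, the angle $\beta_n$ decreases to zero as $T$ grows. By Theorem~\ref{thm:accretive}, the iteration counts for $P(\pm1)$ stay bounded, and every factor above $\sqrt2-1$ is eventually valid. For any $\rho>3-2\sqrt2$, Corollary~\ref{cor:pad}(b) eventually gives the factor $\rho$ with a pad $p$ that does not depend on $T$. The relative overhead $p/n$ tends to zero.

\subsection{Decreasing the time step}
For fixed $T$ and $\gamma$, the angle $\beta_n$ converges to a limit below $\pi/2$. The iteration counts for $P(\pm1)$ again stay bounded, although the bound deteriorates as $T/\sqrt\gamma\to0$. The bounds of Theorem~\ref{thm:sectorial} for sectorial $K$, and of Theorem~\ref{thm:third} for accretive $K$ and $n\ge10$, do not depend on $T$ or $\gamma$.

\section{Conclusions}\label{sec:concl}
The convergence theory of skew-circulant ParaDiag extends from self-adjoint to sectorial matrices, with an explicit factor and an absolute constant. For general accretive matrices, the worst-case factor on fine time grids is an explicit function of $T/\sqrt\gamma$, and it is not bounded away from one. Padding the interval, or dropping the coupling on short horizons, gives the uniform factor $1/3$ for $n\ge10$. On long horizons, padding approaches $3-2\sqrt2$.

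Several questions remain. We have not shown that $1/3$ is optimal. For $P(-1)$ and self-adjoint $K$, we have only located the best uniform factor in $[\sqrt2-1,1/2]$. Terminal-cost objectives, other time discretizations, inexact spatial solves, and numerical experiments are not covered here.

\appendix
\section{Proof of Theorem \ref{thm:S}}\label{app:S}
We first record a standard inequality. Let $H+\iu H'$ be $\omega$-sectorial, with $H$ and $H'$ Hermitian, and write $|v|_H=\ip{Hv}v^{1/2}$. Then
\begin{equation}\label{eq:cs}
|\ip{H'u}v|\le\tan\omega\,|u|_H\,|v|_H.
\end{equation}
Indeed, $\|(H+\varepsilon I)^{-1/2}H'(H+\varepsilon I)^{-1/2}\|\le\tan\omega$ for every $\varepsilon>0$.

In the rest of this appendix, $\tau K=H+\iu H'$, the vector $x=A^{-1}Ef$ solves \eqref{eq:rec}, and $d_l^2=|y_l|_H^2+|\lambda_l|_H^2$.

\paragraph{Part (a).} Take squared norms in both equations of \eqref{eq:rec} and add them. The cross terms cancel, leaving
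\begin{equation}\label{eq:step}
\|y_{l-1}\|^2+\|\lambda_{l+1}\|^2=\|Dy_l\|^2+\|D^*\lambda_l\|^2+g^2(\|y_l\|^2+\|\lambda_l\|^2).
\end{equation}
Both $\|Dv\|^2$ and $\|D^*v\|^2$ are at least $\|v\|^2+2|v|_H^2$. Summing over $l$ gives
\begin{equation}\label{eq:energy}
\|f\|^2-\|Sf\|^2\ge2\sum_{l=1}^nd_l^2\ge0.
\end{equation}

\paragraph{Part (b).} Put $c_l=\ip{y_l}{\lambda_{l+1}}$ for $0\le l\le n$. By \eqref{eq:rec},
\begin{equation}\label{eq:c}
c_{l-1}=\ip{Dy_l}{\lambda_l}+g\|\lambda_l\|^2,\qquad c_l=\ip{Dy_l}{\lambda_l}-g\|y_l\|^2\qquad(1\le l\le n).
\end{equation}
All $c_l$ thus have the same imaginary part $v$. With $u_l=\Re c_l$ and $m_l=\Re\ip{Dy_l}{\lambda_l}$, we have $u_0\ge m_1\ge u_1\ge\dots\ge m_n\ge u_n$ and
\begin{equation}\label{eq:form}
\ip{\Omega Sf}f=\overline{c_0}-c_n=(u_0-u_n)-2\iu v,\qquad u_0-u_n=g\|x\|^2.
\end{equation}
We must show that $u_0-u_n\ge2|v|\sinh((n-1)\kappa)$, and may assume $v\ne0$. For $1\le l<n$, \eqref{eq:c} and the Cauchy--Schwarz inequality give
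\[
(m_l-u_l)(u_l-m_{l+1})=g^2\|y_l\|^2\|\lambda_{l+1}\|^2\ge g^2(u_l^2+v^2).
\]
So the quadratic $(1+g^2)u^2-(m_l+m_{l+1})u+m_lm_{l+1}+g^2v^2$ is nonpositive at $u=u_l$. Its discriminant is nonnegative, which is equivalent to
\[
(m_l-m_{l+1})^2\ge4g^2\bigl(m_lm_{l+1}+(1+g^2)v^2\bigr).
\]
Write $m_l=|v|\sinh(\xi+\delta)$ and $m_{l+1}=|v|\sinh(\xi-\delta)$ with $\delta\ge0$. Then $m_l-m_{l+1}=2|v|\cosh\xi\sinh\delta$ and $m_lm_{l+1}=v^2(\sinh^2\xi-\sinh^2\delta)$. The last inequality becomes
\[
(\cosh^2\xi+g^2)\sinh^2\delta\ge(\cosh^2\xi+g^2)\,g^2,
\]
so $\delta\ge\kappa$. Hence $\arsinh(m_l/|v|)$ drops by at least $2\kappa$ in each of the $n-1$ steps. Since $\sinh s-\sinh t\ge2\sinh\frac{s-t}2$ for $s\ge t$, we conclude that
\[
u_0-u_n\ge m_1-m_n\ge2|v|\sinh((n-1)\kappa).
\]

By \eqref{eq:form} and part (a), $g\|x\|^2\le\|f\|^2$, so $\|A^{-1}E\|\le g^{-1/2}$. With $J=\bigl[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\bigr]$, we have $A^*=JAJ$ and $F=JEJ$. Thus $(F^*A^{-1})^*=JA^{-1}EJ$ has the same norm.

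\paragraph{Part (c).} We pair the solution with its reflection in time. Put
\[
\psi_i=\ip{y_i}{y_{n-i}}+\ip{\lambda_{i+1}}{\lambda_{n+1-i}}\qquad(0\le i\le n),
\]
so that $\Re\psi_n=\Re\ip{Sf}f$. Let $1\le i\le n$ and $j=n+1-i$. Use \eqref{eq:rec} to substitute for $y_{j-1}$ and $\lambda_{i+1}$ in $\psi_i$, and for $y_{i-1}$ and $\lambda_{j+1}$ in $\psi_{i-1}$. The terms with $g$ cancel, and
\begin{equation}\label{eq:psi}
\psi_i=\ip{D^*y_i}{y_j}+\ip{D^*\lambda_i}{\lambda_j},\qquad
\psi_{i-1}=\ip{Dy_i}{y_j}+\ip{D\lambda_i}{\lambda_j}.
\end{equation}
As $D-D^*=2\iu H'$, inequality \eqref{eq:cs} gives $|\psi_i-\psi_{i-1}|\le\tan\omega\,(d_i^2+d_j^2)$.

For $i_0=\lceil n/2\rceil$, we have $\Re\psi_{i_0}\ge0$. If $n$ is even, this holds because $\psi_{i_0}$ is a sum of squared norms. If $n$ is odd, it follows from \eqref{eq:psi} with $i=j$. As $i$ runs from $i_0+1$ to $n$, no index occurs twice among the $i$ and $j$. Therefore $\Re\psi_n\ge-\tan\omega\sum_ld_l^2$, and \eqref{eq:energy} completes the proof.\qed

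\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\paragraph{Reducing to approximate eigenvectors.} Consider one of the three classes, a sequence of pairs $(n,g)$, and a region $\mathcal C$ with $-1\notin\mathcal C$. Suppose that $Z=(I+S)^{-1}$ is uniformly bounded over the class and along the sequence. Suppose also that, for each $s$ in a dense subset of $\mathcal C$,
\begin{equation}\label{eq:approx}
\inf\{\|Sf-sf\|:\ K\text{ in the class},\ \|f\|=1\}\to0.
\end{equation}
We claim that $\liminf R_k\ge\rho(\mathcal C^\sharp)^k$ along the sequence.

Let $\mathfrak m$ be the harmonic measure at $0$ of the complement of $\mathcal C^\sharp$ in the Riemann sphere. For $q\in\mathbb P_k$, the function $\log|q|-kG_{\mathcal C^\sharp}$ is subharmonic and bounded above outside $\mathcal C^\sharp$. Hence $k\log\rho(\mathcal C^\sharp)\le\int\log|q|\,d\mathfrak m$, and Jensen's inequality gives
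\[
\min_{q\in\mathbb P_k}\int|q|^2\,d\mathfrak m\ge\rho(\mathcal C^\sharp)^{2k}.
\]
The Gram matrix of $1,\theta,\dots,\theta^k$ in $L^2(\mathfrak m)$ is positive definite, since $\mathfrak m$ has no atoms. Near this matrix, the minimum is a continuous function of the Gram matrix.

Approximate $\mathfrak m$ weakly by a probability measure with finitely many masses $w_j$ at points $\theta_j=1/(1+s_j)$, where each $s_j$ satisfies \eqref{eq:approx}. Choose corresponding $K_j$ and $f_j$ along the sequence. Their direct sum $K=\bigoplus K_j$ belongs to the class, and its matrices $S$ and $Z$ are direct sums up to a permutation. Put $f=\bigoplus\sqrt{w_j}f_j$. In the $j$th block,
\[
Zf_j-\theta_jf_j=\theta_jZ(s_j-S)f_j\to0.
\]
The Gram matrix of $f,Zf,\dots,Z^kf$ therefore converges to that of the discrete measure. By Lemma~\ref{lem:red}, $r_0=Ef$ occurs for some $b$, because $ZF^*A^{-1}$ is surjective. This proves the claim.

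In each case below, the boundedness of $Z$ was shown in the proof of Theorem~\ref{thm:sectorial} or Theorem~\ref{thm:accretive}. It remains to verify \eqref{eq:approx}.

\paragraph{Part (a).} Let $a=T/\sqrt\gamma$, so that $\sin\beta=1/\cosh a$ and $\cos\beta=\tanh a$. Take $\mathcal C=\mathcal B(\beta)$ and $0\ne s\in\mathcal C$. Choose $\zeta$ with $|\zeta|=|s|$ and $\sin\beta\,\Re\zeta=\Re s$. The matrix
\[
Y=\begin{bmatrix}\zeta\sin\beta&-\cos\beta\\|\zeta|^2\cos\beta&\overline\zeta\sin\beta\end{bmatrix}
\]
has trace $2\Re s$ and determinant $|s|^2$. It thus has a unit eigenvector $e$ with eigenvalue $s$.

Let $w\ge0$ be continuous and $T$-periodic, supported in $[0,\delta]$ modulo $T$, with integral one over a period. Put $\sigma=-w\log\zeta$, so that $\Re\sigma\ge0$, and consider the scalar equations
\begin{equation}\label{eq:ode}
\upsilon'=-\sigma\upsilon-\mu/\sqrt\gamma,\qquad\mu'=\overline\sigma\mu-\upsilon/\sqrt\gamma.
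\end{equation}
As $\delta\to0$, their propagator over $[0,T]$ tends to
\[
\begin{bmatrix}\cosh a&-\sinh a\\-\sinh a&\cosh a\end{bmatrix}
\begin{bmatrix}\zeta&0\\0&1/\overline\zeta\end{bmatrix}.
\]
Solving for $\mu(0)$ shows that the map $(\upsilon(0),\mu(T))\mapsto(\upsilon(T),\mu(0))$ tends to $Y$. Given $\varepsilon>0$, we can therefore fix $\delta$ and a solution of \eqref{eq:ode} with $(\upsilon(0),\mu(T))=e$ and $\|(\upsilon(T),\mu(0))-se\|<\varepsilon$.

We realize \eqref{eq:ode} along a characteristic of an advection equation. Let $\Pi$ be the $L^2$-orthogonal projection onto the $T$-periodic trigonometric polynomials of degree at most $m$ in a variable $\xi$. On that space, define
\[
Kv=\partial_\xi v+\Pi(\sigma v),\qquad\text{so that}\qquad K^*v=-\partial_\xi v+\Pi(\overline\sigma v).
\]
In an orthonormal basis, $K$ is an accretive matrix. Let $v_t$ be the Dirichlet kernel of degree $m$ centered at $\xi=t$, normalized in $L^2$. Then $\partial_tv_t=-\partial_\xi v_t$ and $v_T=v_0$. Since $|v_t|^2$ is a Fej\'er kernel,
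\[
\varepsilon_m=\sup_t\|(\sigma-\sigma(t))v_t\|_{L^2}\to0\qquad(m\to\infty).
\]
The $C^1$ functions $y(t)=\upsilon(t)v_t$ and $\lambda(t)=\mu(t)v_t$ satisfy the differential equations in \eqref{eq:bvp}, with $y_{\mathrm d}=0$, up to a defect $O(\varepsilon_m)$. The implied constant does not depend on $m$.

For fixed $m$ and $\tau\to0$, their samples at $t=l\tau$ satisfy each equation in \eqref{eq:rec} up to $\tau(O(\varepsilon_m)+o(1))$, uniformly in $l$. Thus $Ax=Ef+d$, where $f=(y(0),\lambda(T))=e\otimes v_0$ and $\|d\|\le\sqrt{2T\tau}\,(O(\varepsilon_m)+o(1))$. Theorem~\ref{thm:S}(b) gives
\[
\|Sf-F^*x\|\le g^{-1/2}\|d\|=O(\varepsilon_m)+o(1).
\]
Since $F^*x\to(\upsilon(T),\mu(0))\otimes v_0$, we obtain $\limsup_{\tau\to0}\|Sf-sf\|\le\varepsilon+O(\varepsilon_m)$. Letting $m\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:approx}. Finally, $\rho(\mathcal C^\sharp)=\sqrt{\chi(2\beta)}$.

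\paragraph{Part (b).} Take $g=n^{-2}$ with $n\to\infty$, and let $\mathcal C$ be the disk $|s|\le\exp(-\pi\cot\omega)$. By \eqref{eq:sharp}, $\rho(\mathcal C^\sharp)$ equals its radius. For $0\ne s\in\mathcal C$, the scalar $\tau K=-(\log s)/n$, with the principal logarithm, is $\omega$-sectorial. The sequences $y_l=D^{-l}$ and $\lambda_l=0$ satisfy \eqref{eq:rec} with a total defect of norm at most $g\sqrt n$. For $f=(1,0)$, Theorem~\ref{thm:S}(b) gives $\|Sf-D^{-n}f\|\le\sqrt{gn}\to0$. Since $D^{-n}\to s$, \eqref{eq:approx} holds.

\paragraph{Part (c).} Take $g=n^{-1/2}$ with $n\to\infty$, so that $\beta_n\to0$. Let $\mathcal C=\iu[-1,1]$, for which $\rho(\mathcal C^\sharp)=\sqrt2-1$. For scalar $K\ge0$, the matrix $S$ is real and $2\times2$. Its eigenvalues lie in $\mathcal B(\beta_n)$, by the proof of Theorem~\ref{thm:accretive}, so they are both zero or form a conjugate pair.

At $K=0$, summing \eqref{eq:step} gives $\|f\|^2-\|Sf\|^2=g^2\|x\|^2\le g\|f\|^2$. The eigenvalues then have modulus at least $\sqrt{1-g}$. As $K\to\infty$, they tend to zero. For $0<t<1$ and large $n$, continuity thus provides a $K>0$ for which their modulus is $t$. These eigenvalues converge to $\pm\iu t$, which proves \eqref{eq:approx}.\qed

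\section{Proofs of auxiliary lemmas}\label{app:aux}
The eigenvalue inclusion in the first lemma goes back to Wielandt \cite{Wi}. We need a version with a resolvent bound.

\begin{lemma}[Products of sectorial contractions]\label{lem:product}
Let $Q$ and $Q'$ be contractions that are $\beta$- and $\beta'$-sectorial, respectively, and put $\phi=\beta+\beta'$. Then $z-Q'Q$ is invertible for $z\notin\Sigma(\phi)$. On each compact set disjoint from $\Sigma(\phi)$, its inverse is bounded in terms of that set, $\beta$, and $\beta'$ only.
\end{lemma}
\begin{proof}
For $|z|>1$, the inverse has norm at most $1/(|z|-1)$. Now let $z\ne0$ with $\phi<|\arg z|\le\pi$, and put $\delta=\min(|\arg z|-\phi,\pi/2)$. For any $u$, set $v=Qu$ and $w=zu-Q'v$. Then
\[
\ip wv=z\ip u{Qu}-\ip{Q'v}v.
\]
The two inner products on the right lie in the sectors of half-angles $\beta$ and $\beta'$ about the positive real axis. Hence $|\ip wv|\ge|z|\,|\ip u{Qu}|\sin\delta$. Applying \eqref{eq:cs} to $Q$, whose Hermitian part is at most $I$, gives $\|v\|^2\le(1+\tan\beta)^2\Re\ip{Qu}u$. Together these yield
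\[
\|v\|\le\frac{(1+\tan\beta)^2}{|z|\sin\delta}\|w\|,\qquad
\|u\|\le\frac{\|w\|+\|v\|}{|z|}\le\frac1{|z|}\Bigl(1+\frac{(1+\tan\beta)^2}{|z|\sin\delta}\Bigr)\|w\|.
\]
Our two bounds are continuous on open sets that together cover the complement of $\Sigma(\phi)$.
\end{proof}

\begin{lemma}[From resolvents to polynomials]\label{lem:cauchy}
Let $\mathcal C$ be a region with $-1\notin\mathcal C$. Consider a family of contractions $V$, of any sizes, whose resolvents exist outside $\mathcal C$ and are uniformly bounded on each compact set disjoint from $\mathcal C$. For each $\rho>\rho(\mathcal C^\sharp)$, there are $C$ and $q_k\in\mathbb P_k$ such that $\|q_k((I+V)^{-1})\|\le C\rho^k$ for all $k$ and all $V$ in the family.
\end{lemma}
\begin{proof}
Let $\Phi$ map the complement of $\mathcal C^\sharp$ conformally onto the exterior of the unit disk, fixing infinity. Then $|\Phi(0)|=1/\rho(\mathcal C^\sharp)$. The Faber polynomials $\mathcal F_k$ of $\mathcal C^\sharp$ satisfy $\mathcal F_k/\Phi^k\to1$ locally uniformly outside $\mathcal C^\sharp$ \cite{Su}. Choose $1<R<\min(1,\rho)\,|\Phi(0)|$ and let $\Gamma$ be the curve $|\Phi|=R$. It encloses $\mathcal C^\sharp$ and avoids $0$. For large $k$, the polynomial $q_k=\mathcal F_k/\mathcal F_k(0)$ satisfies $|q_k|\le2\rho^k$ on $\Gamma$.

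With $Z=(I+V)^{-1}$ and $z=1/\theta-1$, we have $(\theta-Z)^{-1}=\theta^{-1}(V-z)^{-1}(I+V)$. This is uniformly bounded for $\theta\in\Gamma$. Cauchy's formula for $q_k(Z)$ proves the bound for large $k$. For the finitely many other $k$, take $q_k=1$ and enlarge $C$.
\end{proof}

\begin{lemma}[Convergence factors of the regions]\label{lem:factors}\leavevmode
\begin{itemize}
\item[(a)] For $0\le\omega<\pi/2$, it holds that $\rho(\mathcal D_\omega)=\rho_\omega$.
\item[(b)] For $0<\phi<\pi$, put $\nu=1-\phi/\pi$ and
\[
h(u)=\frac{1+u}{1-u}\Bigl(\frac{u-\nu}{u+\nu}\Bigr)^\nu.
\]
The equation $h(u)=1$ has a unique root $u_*\in(\nu,1)$, and
\[
\chi(\phi)=\frac{\sqrt{1-\nu^2}-\sqrt{u_*^2-\nu^2}}{\sqrt{1-\nu^2}+\sqrt{u_*^2-\nu^2}}.
\]
The function $\chi$ is continuous and increasing, and it satisfies \eqref{eq:chi}.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We extend the conformal map used in \cite{BSM} for $\omega=0$. Let $\theta_\pm=(1\pm\iu)/2$ be the corners of $\mathcal D_\omega$. The map $\theta\mapsto(\theta-\theta_-)/(\theta_+-\theta)$ takes the complement of $\mathcal D_\omega$ to the wedge of arguments between $0$ and $3\pi/2-\omega$. It sends $0$ to $\iu$ and $\infty$ to $-1$. The power $2\pi/(3\pi-2\omega)$ opens the wedge to the upper half-plane and sends these two points to $e^{\iu t}$ and $e^{2\iu t}$, where $t=\pi^2/(3\pi-2\omega)$. Hence
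\[
\rho(\mathcal D_\omega)=\Bigl|\frac{e^{\iu t}-e^{2\iu t}}{e^{\iu t}-e^{-2\iu t}}\Bigr|=\frac{\sin(t/2)}{\sin(3t/2)}=\frac1{1+2\cos t}.
\]

(b) On $(\nu,1)$, the function $h$ increases from $0$ to $\infty$, so $u_*$ is unique. In the variable $w=u^2$,
\[
\frac{d\log h}{dw}=\frac{(1-\nu^2)\sqrt w}{(1-w)(w-\nu^2)}.
\]
Thus $\log h$ is a Schwarz--Christoffel map of the upper half-plane. Its imaginary part is $\nu\pi$ on $(0,\nu^2)$, zero on $(\nu^2,1)$, and $\pi$ on $(1,\infty)$, and its real part vanishes on $(-\infty,0)$. Its image is therefore the strip $0<\Im z<\pi$ with the set $\{\Re z\le0,\ \Im z\ge\nu\pi\}$ removed.

After exponentiation and reflection in $(\nu^2,\infty)$, we find that $w\mapsto-h(\sqrt w)$ maps $\C\setminus(-\infty,\nu^2]$ conformally onto the complement of $\Sigma(\phi)$ in the Riemann sphere. It sends $1$ to $\infty$ and $u_*^2$ to $-1$. The map $w\mapsto\sqrt{w-\nu^2}$ takes the slit plane to the right half-plane. The Green function of that half-plane and \eqref{eq:sharp} give the formula, and with it continuity. Monotonicity follows from the inclusion of the sectors.

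As $\phi\to0$, the sectors decrease to $[0,1]$, whose Green function at $-1$ is $\log(3+2\sqrt2)$. As $\phi\to\pi$, we have $\nu\to0$ and $h(u)\to(1+u)/(1-u)>1$ for each fixed $u\in(0,1)$. Hence $u_*\to0$ and $\chi\to1$. For $\nu=1/2$, the root is $u_*=1/\sqrt3$, which gives $\chi=1/2$. For $\nu=3/4$, the inequality $\chi<1/3$ is equivalent to $u_*^2>43/64$. This holds because $h(0.82)^4=(91/9)^4(7/157)^3<1$ and $0.82^2>43/64$.
\end{proof}

\end{document}
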